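\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm{d}}}

\begin{document}

\title{Optimal Dynamic Regret for Relatively Smooth Convex Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex costs that are smooth relative to a regularization function, Eshraghi and Liang bounded the dynamic regret of online mirror descent by $O(1+C_T+V_T)$, where $C_T$ is the path length and $V_T$ is the functional variation. In this letter, we determine the optimal rate for this problem. We first sharpen their bound, for the same algorithm, to $O(1+V_T+\min\{C_T,\sqrt{TV_T},V_T/\lambda\})$, where $\lambda\ge0$ is the modulus of relative strong convexity. We then prove that no first-order algorithm has a better dimension-free guarantee, even if it is randomized and knows the regularization function completely. The two bounds agree up to a universal constant in all problem parameters, including the number of gradient queries per round. Finally, we remove the requirement that the Bregman divergence be bounded and Lipschitz, which excludes the Burg entropy. Without it, online mirror descent can have linear regret, but a restarted version retains the rate up to logarithmic factors, with the path length measured through the divergence.
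\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} online convex optimization, a decision maker selects points $x_1,\dots,x_T$ from a convex set $\X$, one per round. It learns about the convex cost $f_t$ only after committing to $x_t$. When the environment changes, the natural benchmark is a moving sequence $u_1,\dots,u_T\in\X$, which leads to the dynamic regret \cite{zinkevich}
\begin{align}
\Reg=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).
\end{align}
Bounds on it involve some measure of change. We use the path length, the functional variation \cite{besbes}, and the gradient variation:
\begin{align*}
C_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|,\qquad
V_T=\sum_{t=1}^{T-1}\sup_{\X}|f_{t+1}-f_t|,\qquad
G_T=\sum_{t=1}^{T-1}\sup_{\X}\|\nabla f_{t+1}-\nabla f_t\|_*.
\end{align*}

For Lipschitz costs, the optimal rate in terms of the path length is $\sqrt{T(1+C_T)}$ \cite{ader}, and uniform smoothness allows refinements based on the squared gradient variation \cite{sword}. Rates in terms of $V_T$ depend on the work allowed per round. Minimizing the previous cost exactly gives $O(1+V_T)$ \cite{campolongo,zhaozhang}. With a bounded number of gradients per round and Euclidean smoothness, the known bounds include $O(\sqrt{T(1+V_T)})$ for convex costs \cite{wan} and $O(1+V_T)$ for strongly convex costs \cite{zhaozhang}. Plain gradient steps are not the best choice in that setting. If the cost changes by at most $\delta$ per round, their worst-case tracking error has order $\delta^{1/2}$, while an accelerated method achieves $\delta^{2/3}$ \cite{kamijima}.

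Relative smoothness \cite{bauschke,lu} replaces the squared norm by a Bregman divergence and covers problems such as D-optimal design. Eshraghi and Liang \cite{source} brought it to the study of dynamic regret. They proved that online mirror descent attains $O(1+C_T+V_T)$, and $O(1+C_T+\min\{V_T,G_T\})$ under relative strong convexity. We know of no later improvement for this class. Their results leave two questions. One is whether the bounds are optimal, since they can be linear in $T$ when the costs hardly change. The other is what happens when the divergence is neither bounded nor Lipschitz, as with the Burg entropy in their experiments.

The closest lower bounds concern offline optimization. Dragomir et al.\ \cite{dragomir} rule out acceleration for linear-span methods that access the regularization function only through oracles. Their regularization function contains the hard objective as a summand. Aguirre and Ostrovskii \cite{aguirre} rule out acceleration for deterministic methods and the negative entropy, with a logarithmic gap to the upper bound. Our online lower bound needs a single known regularization function that serves many independent hard objectives, each of which varies over $\X$ by no more than the order of the error it forces.

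This letter answers both questions. First, we show that online mirror descent has dynamic regret
\[
O\big(1+V_T+\min\{C_T,\ \sqrt{TV_T},\ V_T/\lambda\}\big)
\]
without knowledge of $T$, $C_T$, $V_T$, or the strong convexity modulus $\lambda$. Second, we prove a matching lower bound for all randomized first-order algorithms. This is our main technical contribution, and it rests on a regularization function built from logarithmic barriers on a tree. Third, we give a restarted method that only requires the comparators to lie at bounded divergence from the initial point, and we apply it to D-optimal design.

\section{Dynamic Regret of Online Mirror Descent}

Throughout, $T\ge2$. The convex regularization function $r$ and the costs $f_t$ are differentiable on an open set containing $\X$, and the costs are bounded below on $\X$. We write
\[
D_r(x,y)=r(x)-r(y)-\langle\nabla r(y),x-y\rangle .
\]

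\textit{Assumption 1.} There are constants $R,\gamma>0$ such that, for all $x,y,z\in\X$,
\[
D_r(x,y)\le R,\qquad |D_r(x,z)-D_r(y,z)|\le\gamma\|x-y\|.
\]

\textit{Assumption 2.} There are constants $0\le\lambda<\beta$ such that $f_t-\lambda r$ and $\beta r-f_t$ are convex on $\X$ for all $t$. Equivalently,
\[
\lambda D_r(y,x)\le f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\le\beta D_r(y,x),\qquad\forall x,y\in\X.
\]

With $\lambda=0$, these are the hypotheses of \cite[Theorem 1]{source}. In that case, any quotient by $\lambda$ is read as $+\infty$. The mirror step with step size $1/\beta$ is
\begin{align}\label{step}
\mathcal M_t(z)\in\underset{x\in\X}{\mathrm{argmin}}\big\{\langle\nabla f_t(z),x\rangle+\beta D_r(x,z)\big\}.
\end{align}
We assume that the minimum is attained, as it is when $\X$ is compact. Online mirror descent sets $x_{t+1}=\mathcal M_t(x_t)$. Following \cite{ommd}, we also allow $q\ge1$ steps per round, so that $x_{t+1}=\mathcal M_t^q(x_t)$. We abbreviate
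\[
L=\beta-\lambda,\qquad \ell=L/q,\qquad F_T=f_1(x_1)-f_T(x_{T+1})+V_T.
\]
Since $f_T\ge f_1-V_T$, we always have
\begin{align}\label{FT}
F_T\le f_1(x_1)-\inf_{\X}f_1+2V_T.
\end{align}

\subsection{Upper Bound for Relatively Smooth Cost Functions}

\begin{theorem}\label{thm_upper}
Suppose that Assumptions 1 and 2 hold. For all $u_1,\dots,u_T\in\X$, online mirror descent with $q$ steps per round achieves
\begin{align}\label{upper}
\Reg\le F_T+\ell R+\min\Big\{\ell\gamma C_T,\ \sqrt{8\ell RTV_T},\ \frac{2\ell V_T}{\lambda}\Big\}.
\end{align}
\end{theorem}

Appendix~\ref{app_upper} contains the proof.

\textit{Remark 1.} For $q=1$ and $\lambda=0$, the first entry of the minimum gives \cite[Theorem 1]{source}. The other two entries involve neither $C_T$ nor $\gamma$. If $V_T=O(1)$ and $C_T=\Theta(T)$, they reduce the guarantee from $O(T)$ to $O(\sqrt T)$, and to $O(1)$ when $\lambda>0$. They extend the Euclidean rates of \cite{wan,zhaozhang} to divergences that need not be comparable to any squared norm.

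\textit{Remark 2.} Adding constants to the costs changes neither the decisions nor the regret. If $\|x\|\le M$ on $\X$, the constants can be chosen so that $V_T\le MG_T$. Hence, for $\lambda>0$, \eqref{FT} and \eqref{upper} give $O(1+\min\{V_T,G_T\})$. This removes the path length from \cite[Corollary 3]{source}, together with its hypothesis that $r$ is strongly convex.

\subsection{Lower Bound for First-Order Algorithms}

\textit{Definition 1:} A \emph{$q$-query algorithm} knows $\X$, $r$, and all problem parameters. It may use randomness and unlimited computation. After submitting $x_t$, it adaptively selects $q$ points of $\X$ and receives the value and the gradient of $f_t$ at each. It has no other information about the costs.

\begin{theorem}\label{thm_lower}
Fix $T\ge2$, $q\ge1$, $0\le\lambda<\beta$, $R,\gamma>0$, and $C,V\ge0$. Let $\Lambda=70$ and $\ell'=\ell/\Lambda$. There are a compact convex set $\X$, a norm, and a strictly convex $C^\infty$ function $r$ satisfying Assumption 1, with the following property. For every $q$-query algorithm, there are costs satisfying Assumption 2 and comparators such that
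\begin{align}\label{budget}
\max_\X f_1-\min_\X f_1\le\beta R,\qquad V_T\le V,\qquad C_T\le C,
\end{align}
and
\begin{align}\label{lower}
\mathbb E\big[\Reg\big]\ge\frac1{256}\max\Big\{\beta R,\ V,\ \min\Big\{\ell'\gamma C,\ \sqrt{\ell'RTV},\ \frac{\ell'V}{\lambda}\Big\}\Big\}.
\end{align}
The statement also holds with $\Lambda=2\ln(1+56q^2T^2)$ and a set $\X$ of dimension at most $28(2qT)^4$.
\end{theorem}

We prove this in Appendix~\ref{app_lower}. The costs do not depend on the random choices of the algorithm. The first condition in \eqref{budget} is a normalization, without which the regret of the first round is unbounded. Combining \eqref{FT}, \eqref{upper}, and \eqref{lower} identifies the optimal rate.

\begin{corollary}\label{cor_minimax}
Over all problems satisfying Assumptions 1 and 2 and \eqref{budget}, the minimax expected dynamic regret of $q$-query algorithms is, up to universal constant factors,
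\[
\beta R+V+\min\Big\{\frac{(\beta-\lambda)\gamma C}{q},\ \sqrt{\frac{(\beta-\lambda)RTV}{q}},\ \frac{(\beta-\lambda)V}{q\lambda}\Big\}.
\]
Online mirror descent with $q$ steps per round attains it.
\end{corollary}

\textit{Remark 3.} The worst case in Corollary~\ref{cor_minimax} includes the choice of $\X$ and $r$. A particular geometry, or a small fixed dimension, may allow faster rates. The construction with $\Lambda=70$ has dimension $(qT)^{O(qT)}$, and the second part of Theorem~\ref{thm_lower} shows that polynomial dimension costs only a logarithm. Letting $q\to\infty$ recovers the $O(1+V_T)$ rate of exact minimization \cite{campolongo}.

\textit{Remark 4.} The proof has an offline consequence. Take $r=Rr_0/(140N)$ and $f=\beta Rg/(140N)$ in Lemma~\ref{lem_hard} below. Then $D_r\le R$, and every randomized method that knows $r$ and makes $N-1$ queries has expected error at least $\beta R/(560N)$. This matches mirror descent up to a constant, without the oracle restriction on $r$ in \cite{dragomir}. It does not close the logarithmic gap of \cite{aguirre} for the entropy itself.

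\subsection{Regularization Functions with Unbounded Divergence}

We now drop Assumption 1. Fix any $R_0>0$ and let $\U=\{u\in\X:D_r(u,x_1)\le R_0\}$. We measure the movement of the comparators by
\begin{align}\label{rho}
P_T=\sum_{t=1}^{T-1}\rho(u_t,u_{t+1}),\qquad
\rho(u,u')=\sup_{z\in\X}\frac{D_r(u',z)-D_r(u,z)}{D_r(u',z)+R_0}\in[0,1].
\end{align}
Thus $P_T$ never exceeds the number of times the comparator changes. Whenever Assumption 1 holds, we also have $R_0P_T\le\gamma C_T$.

The algorithm uses the dyadic restart schedule of strongly adaptive learning \cite{daniely}. Let $J=\lceil\log_2T\rceil$. For $j=0,\dots,J$, set
\begin{align}\label{restart}
z_t^j=\begin{cases}x_1&\text{if $2^j$ divides $t-1$},\\ \mathcal M_{t-1}(z^j_{t-1})&\text{otherwise}.\end{cases}
\end{align}
The decision $x_{t+1}$ is the point with the smallest value of $f_t$ among $\mathcal M_t(z_t^0),\dots,\mathcal M_t(z_t^J)$. We call this method \emph{restarted mirror descent}. It makes $2(J+1)$ queries per round and does not use $R_0$.

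\begin{theorem}\label{thm_unbounded}
Suppose only that Assumption 2 holds. For all $u_1,\dots,u_T\in\U$, restarted mirror descent achieves
\[
\Reg\le F_T+\min\Big\{2JLR_0(1+P_T),\ \ LR_0+4\sqrt{LR_0TV_T},\ \ LR_0+\frac{2LV_T}{\lambda}\Big\}.
\]
\end{theorem}

Appendix~\ref{app_unbounded} contains the proof. On the problems of Corollary~\ref{cor_minimax}, the choice $R_0=R$ shows that this bound is within a factor $O(\log^2T)$ of the optimum.

\section{Examples}

We consider the Burg entropy $r(x)=-\sum_{i=1}^d\ln x_i$ on the relative interior of the probability simplex, with $x_1$ uniform. Here no finite $R$ or $\gamma$ exists.

The first example shows that the plain algorithm fails in this geometry. Take $d=2$ and identify $\X$ with $(0,1)$. Let $T$ be even, with $f_t(x)=x$ for $t\le T/2$ and $f_t(x)=1-x$ afterwards. Online mirror descent satisfies $r'(x_{t+1})=r'(x_t)-f_t'/\beta$, so $x_t\le1/2$ in every round. Against the comparator that moves from $1/8$ to $7/8$ after round $T/2$, its regret is at least $\frac T2(-\frac18+\frac38)=T/8$, although $V_T,C_T\le1$. On the same problem, Theorem~\ref{thm_unbounded} with $R_0=1$ gives $O(\log T)$.

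The second example is D-optimal design, where $f_t(x)=-\ln\det(H_t\,\mathrm{diag}(x)H_t^\top)$ and $H_t\in\mathbb R^{m\times d}$ has rank $m$. These costs satisfy Assumption 2 for the Burg entropy with $\lambda=0$ and $\beta=1$ \cite{lu}.

\begin{corollary}\label{cor_design}
Let $u_1,\dots,u_T$ lie in the closed simplex. Put $\bar u_t=(1-1/T)u_t+x_1/T$ and $\bar C_T=\sum_{t<T}\|\ln\bar u_{t+1}-\ln\bar u_t\|_\infty$. For D-optimal design, restarted mirror descent achieves
\[
\Reg\le m(2+\ln d)+2V_T+\min\big\{2Jd(1+2\bar C_T)\ln T,\ \ d\ln T+4\sqrt{dTV_T\ln T}\big\}.
\]
\end{corollary}

The proof is in Appendix~\ref{app_design}. By the Cauchy--Binet formula, $\sup_\X|f_{t+1}-f_t|\le2\delta$ whenever the absolute values of corresponding $m\times m$ minors of $H_t$ and $H_{t+1}$ are within a factor $e^\delta$. So $V_T$ can be small even if the costs are unbounded. Guarantees that use the specific form of the loss are available for the static regret of D-optimal design \cite{designs} and the dynamic regret of portfolio selection \cite{portfolios}. Corollary~\ref{cor_design} instead comes from a general first-order method.

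\section{Conclusion}

We have determined, up to universal constants, the minimax dynamic regret of first-order algorithms for relatively smooth costs. The path length enters only through a minimum with two terms governed by the functional variation, and online mirror descent is optimal in all three regimes. With restarts, the guarantee extends to unbounded divergences at a logarithmic cost. We leave open whether that extension is possible with one query per round, and whether the constant-factor lower bound holds in polynomial dimension.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Helper Lemmas}

The case $q=1$ of the first lemma is standard \cite{bauschke,lu}.

\begin{lemma}\label{lem_step}
Under Assumption 2, there is $a\in(0,\ell]$, equal to $L$ if $q=1$, such that for all $t$, all $z,u\in\X$, and $z^+=\mathcal M_t^q(z)$,
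\[
f_t(z^+)-f_t(u)\le aD_r(u,z)-(a+\lambda)D_r(u,z^+).
\]
\end{lemma}

\textit{Proof.} Let $y_0=z$ and $y_k=\mathcal M_t(y_{k-1})$. The optimality condition of \eqref{step} and the three-point identity give
\[
\langle\nabla f_t(y_{k-1}),y_k-u\rangle\le\beta\big(D_r(u,y_{k-1})-D_r(u,y_k)-D_r(y_k,y_{k-1})\big).
\]
Use Assumption 2 at $y_{k-1}$ to bound $f_t(y_k)$ from above and $f_t(u)$ from below. This yields
\begin{align}\label{onestep}
f_t(y_k)-f_t(u)\le LD_r(u,y_{k-1})-\beta D_r(u,y_k).
\end{align}
The choice $u=y_{k-1}$ shows that $f_t(y_k)$ is nonincreasing in $k$, so we may replace it by $f_t(y_q)$ in \eqref{onestep}. Multiply by $\beta^{k-1}L^{q-k}$ and sum over $k$. With $Z=\sum_{k=1}^q\beta^{k-1}L^{q-k}$, we get
\[
Z\big(f_t(y_q)-f_t(u)\big)\le L^qD_r(u,y_0)-\beta^qD_r(u,y_q).
\]
Since $\beta^q-L^q=\lambda Z$ and $Z\ge qL^{q-1}$, the claim holds with $a=L^q/Z$. \hfill$\square$

\begin{lemma}\label{lem_potential}
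Let $\U\subseteq\X$ be nonempty, $a,\mu>0$, and $\kappa\ge0$. Suppose that $z_1,\dots,z_{T+1}\in\X$ satisfy
\[
f_t(z_{t+1})-f_t(u)\le aD_r(u,z_t)-(a+\mu)D_r(u,z_{t+1})+\kappa
\]
for all $t\le T$ and $u\in\U$. Then
\[
\sum_{t=1}^T\Big(f_t(z_{t+1})-\inf_\U f_t\Big)\le a\sup_{u\in\U}D_r(u,z_1)+\frac{2aV_T}{\mu}+\kappa T.
\]
\end{lemma}

\textit{Proof.} We may assume that the right-hand side is finite. Put $\bar f_t=f_t-\inf_\U f_t$ and define
\[
\Psi_t(z)=\sup_{u\in\U}\big\{D_r(u,z)-\bar f_t(u)/\mu\big\}.
\]
Then $\Psi_t\ge0$, because $D_r\ge0$ and $\inf_\U\bar f_t=0$. The hypothesis can be rewritten as
\[
\bar f_t(z_{t+1})+(a+\mu)\big(D_r(u,z_{t+1})-\bar f_t(u)/\mu\big)\le a\big(D_r(u,z_t)-\bar f_t(u)/\mu\big)+\kappa.
\]
Taking suprema over $u$ and discarding $\mu\Psi_t(z_{t+1})\ge0$ gives
\[
\bar f_t(z_{t+1})+a\Psi_t(z_{t+1})\le a\Psi_t(z_t)+\kappa.
\]
Moreover, $\Psi_1(z_1)\le\sup_{u\in\U}D_r(u,z_1)$ and $\Psi_{t+1}\le\Psi_t+\frac2\mu\sup_\X|f_{t+1}-f_t|$. By induction, all the potentials in the last display are finite, and summing it over $t$ proves the lemma. \hfill$\square$

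The next lemma is the key to the lower bound. It provides one function whose curvature dominates that of $b$ different ridge functions, while its partial derivatives are bounded independently of $b$. Let
\[
\phi(s)=\begin{cases}0,&s\le1,\\ (s-1)^2/2,&1\le s\le2,\\ s-3/2,&s\ge2.\end{cases}
\]
This function is convex and $C^1$, and $s-3/2\le\phi(s)\le s$ for $s\ge0$.

\begin{lemma}\label{lem_barrier}
For $y\in\mathbb R_+^b$, define
\[
\theta(y)=\sqrt{1+\|y\|_2^2},\qquad \Gamma(y)=2+\sum_iy_i-\theta(y),\qquad \psi(y)=-\ln\Gamma(y)-\sum_i\ln(1+y_i).
\]
Then $\psi$ is $C^\infty$ and strictly convex on $\mathbb R_+^b$, and its partial derivatives lie in $[-2,0]$. For every index $c$, the function $35\psi(y)-\phi(\sum_{i\ne c}y_i)$ is convex on $\mathbb R_+^b$.
\end{lemma}

\textit{Proof.} The function $\Gamma$ is concave, with $\Gamma\ge1$ and $\partial_i\Gamma=1-y_i/\theta\in[0,1]$. This gives the claim on the partial derivatives. It also gives, for every direction $h$,
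\[
h^\top\nabla^2\psi(y)h\ge Q:=\frac{\langle\nabla\Gamma,h\rangle^2}{\Gamma^2}+\sum_i\frac{h_i^2}{(1+y_i)^2},
\]
which proves strict convexity.

Along any segment, $\phi(\sum_{i\ne c}y_i)$ is $C^1$ and piecewise $C^2$. We have $\phi''\le1$, and $\phi''=0$ beyond $2$. It therefore suffices to show that $(\sum_{i\ne c}h_i)^2\le35Q$ whenever $\sum_{i\ne c}y_i\le2$. The formula for $\nabla\Gamma$ yields
\[
\sum_{i\ne c}h_i=\Gamma\cdot\frac{\langle\nabla\Gamma,h\rangle}{\Gamma}+\sum_{i\ne c}\frac{y_i(1+y_i)}{\theta}\cdot\frac{h_i}{1+y_i}-\frac{(\theta-y_c)(1+y_c)}{\theta}\cdot\frac{h_c}{1+y_c}.
\]
We bound the squared coefficients. Since $\theta\ge y_c$, we have $\Gamma^2\le16$. Since $y_i\le2$ for $i\ne c$, we have $\sum_{i\ne c}y_i^2(1+y_i)^2/\theta^2\le9$. Finally, $(\theta-y_c)^2\le\theta^2-y_c^2\le5$ and $(1+y_c)^2\le2\theta^2$, so the last squared coefficient is at most $10$. The total is at most $35$, and the Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

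\subsection{Proof of Theorem~\ref{thm_upper}}\label{app_upper}

Let $e_t=f_t(x_{t+1})-f_t(u_t)$. For any sequence of decisions,
\[
\sum_{t=1}^T\big(f_t(x_t)-f_t(x_{t+1})\big)=f_1(x_1)-f_T(x_{T+1})+\sum_{t=1}^{T-1}(f_{t+1}-f_t)(x_{t+1})\le F_T,
\]
and hence
\begin{align}\label{split}
\Reg\le F_T+\sum_{t=1}^Te_t.
\end{align}
The first entry of the minimum follows as in \cite{source}. By Lemma~\ref{lem_step} and Assumption 1,
\[
\sum_{t=1}^Te_t\le aD_r(u_1,x_1)+a\sum_{t=1}^{T-1}\big(D_r(u_{t+1},x_{t+1})-D_r(u_t,x_{t+1})\big)\le\ell R+\ell\gamma C_T.
\]
For the other entries, take any $\nu>0$. Since $D_r\le R$, Lemma~\ref{lem_step} implies the hypothesis of Lemma~\ref{lem_potential} with $\U=\X$, $z_t=x_t$, $\mu=\lambda+\nu$, and $\kappa=\nu R$. Therefore
\[
\sum_{t=1}^Te_t\le\ell R+\frac{2\ell V_T}{\lambda+\nu}+\nu RT.
\]
Letting $\nu\to0$ gives the third entry. Dropping $\lambda$ and minimizing over $\nu$ gives the second. \hfill$\square$

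\subsection{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

We first construct a random objective that resists $N$ queries, together with a regularization function that does not depend on it.

\begin{lemma}\label{lem_hard}
Let $N\ge1$ and $\Lambda=70$. There are a probability simplex $\X$, a fixed strictly convex $C^\infty$ function $r_0$, and a random $C^1$ function $g$ drawn from a finite family, such that:
\begin{enumerate}
\item[(i)] $g$ and $r_0-g$ are convex on $\X$, with $\min_\X g=0$ and $\max_\X g\le1$;
\item[(ii)] all partial derivatives of $r_0$ on $\X$ lie in one interval of length $\Lambda N$;
\item[(iii)] if a deterministic method selects $w_1,\dots,w_N\in\X$, each from the values and gradients of $g$ at the earlier points, then $\min_kg(w_k)\ge1/2$ with probability at least $1/2$.
\end{enumerate}
The same holds for any $\Lambda\ge2\ln(1+14N^2)$ with a simplex in $\mathbb R^{28N^4}$.
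\end{lemma}

\textit{Proof.} Both constructions use an integer scale $S$, the alphabet $[b]=\{1,\dots,b\}$ with $b=2NS$, and a uniformly random word $\sigma\in[b]^N$ that determines $g$. Both come with masses $p_k(x)\ge0$, $k=1,\dots,N$, that have two properties.
\begin{enumerate}
\item[(a)] The mass $p_k(x)$ depends only on $x$ and $\sigma_1,\dots,\sigma_k$. Its sum over the $b$ values of $\sigma_k$ is at most $1$.
\item[(b)] If $p_k(x)\le1/S$, then $g(x)\ge1/2$, and $(g(x),\nabla g(x))$ is determined by $x$ and $\sigma_1,\dots,\sigma_k$.
\end{enumerate}
These imply (iii) by the classical argument that each query reveals only one new piece of the objective \cite{nemirovski,woodworth}. Let $\mathcal E_k$ be the event that $p_j(w_j)\le1/S$ for all $j\le k$. By (a), (b), and induction, the letters $\sigma_1,\dots,\sigma_{k-1}$ determine whether $\mathcal E_{k-1}$ occurs, and on that event they determine $w_k$. Since $\sigma_k$ is independent of them, (a) and Markov's inequality give $\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le S/b=1/(2N)$. Hence $\mathbb P(\mathcal E_N)\ge1/2$, and (b) gives (iii).

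\emph{The tree construction.} Let $S=5N$, and let $\X$ be the simplex with coordinates indexed by $[b]^N$. For a word $v$ of length at most $N$, let $x(v)$ be the sum of the coordinates whose indices begin with $v$. Put $p_k(x)=x(\sigma_1\cdots\sigma_k)$, so that $p_0=1$ on $\X$ and (a) holds. For a word $v$ of length $|v|<N$, let $y_v=(Sx(vc))_{c\in[b]}$. Define
\[
g(x)=\frac1S\sum_{k=1}^N\phi\big(S(p_{k-1}(x)-p_k(x))\big),\qquad r_0(x)=\frac{35}{S}\sum_{|v|<N}\psi(y_v).
\]
The function $g$ is convex and vanishes at the vertex indexed by $\sigma$. It satisfies $0\le g\le p_0-p_N\le1$. Its $k$-th term is $\frac1S\phi(\sum_{c\ne\sigma_k}y_{v,c})$ with $v=\sigma_1\cdots\sigma_{k-1}$, and different $k$ give different $v$. So Lemma~\ref{lem_barrier} shows that $r_0-g$ is convex, which proves (i). The terms with $|v|=N-1$ make $r_0$ strictly convex. Each coordinate of $x$ enters exactly $N$ of the vectors $y_v$, through one entry each. Hence the partial derivatives of $r_0$ lie in $[-70N,0]$, which is (ii).

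Suppose that $p_k(x)\le1/S$. For $j>k$, the argument of $\phi$ in the $j$-th term is at most $1$, so that term and its gradient vanish. Also,
\[
g(x)\ge1-p_k(x)-\frac{3k}{2S}\ge1-\frac{1+3N/2}{5N}\ge\frac12.
\]
This proves (b).

\emph{The entropic construction.} This is a randomized variant, with a shifted entropy, of the smoothed maximum in \cite{aguirre}. Let $S=14N^2$, and let $\X$ be the simplex with coordinates indexed by $[N]\times[b]$. Put $p_k(x)=x_{k,\sigma_k}$, which satisfies (a), and $z_k=1+Sp_k(x)$. Let $\omega(s)=s-1-\ln s$ for $s\ge1$ and $\omega(s)=0$ for $s<1$. Define
\[
\chi(x)=\max_{\tau\in\mathbb R}\Big\{\tau-2\sum_{k=1}^Nz_k\,\omega\Big(\frac{\tau-3k}{z_k}\Big)\Big\},\qquad E(x)=\sum_{k,c}(1+Sx_{k,c})\ln(1+Sx_{k,c}).
\]
Each summand in $\chi$ is a perspective of the convex function $\omega$. So the maximand is jointly concave in $(\tau,x)$, and $\chi$ is concave. The maximizer $\tau^*$ solves
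\begin{align}\label{tau}
\sum_k\omega'\big((\tau^*-3k)/z_k\big)=1/2.
\end{align}
It exists and is unique, because the left-hand side grows continuously from $0$ towards $N$, strictly so once it is positive. By Danskin's theorem, $\chi$ is $C^1$ and its gradient is that of the maximand at $\tau^*$. Since $\omega'(2)=1/2$, we have $\tau^*\le3k+2z_k$ for every $k$. Testing $\tau=\min_kz_k$ as well, we obtain
\begin{align}\label{chi}
1\le\min_kz_k\le\chi(x)\le\tau^*\le\min_k(3k+2z_k).
\end{align}
The value $\bar\chi=\max_\X\chi$ does not depend on $\sigma$, by symmetry. The point with all $p_k=1/N$ shows that $\bar\chi\ge14N$. Set $g=1-\chi/\bar\chi$ and $r_0=E/(7N)$.

For fixed $\alpha\in\mathbb R$, the function $z\ln z-z\omega(\alpha/z)$ of $z>0$ equals $z\ln z$ for $z\ge\alpha$, and it equals the tangent of $z\ln z$ at $\alpha$ for $z<\alpha$. It is therefore convex, and $2E+\chi$ is a maximum of convex functions. Since $1/(7N)\ge2/\bar\chi$, the function $r_0-g$ is convex, and (i) follows. The partial derivatives of $r_0$ are $2N(1+\ln(1+Sx_{k,c}))$, which gives (ii).

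If $p_k(x)\le1/S$, then \eqref{chi} gives $\chi(x)\le\tau^*\le3k+4\le7N$, so $g(x)\ge1/2$. For $j>k$ we have $(\tau^*-3j)/z_j\le1$. The terms with $j>k$ thus vanish from \eqref{tau}, from the value of $\chi$, and from its gradient. This proves (b). \hfill$\square$

We now prove Theorem~\ref{thm_lower}, for either value of $\Lambda$. It suffices to find a distribution over costs and comparators on which every deterministic algorithm satisfies \eqref{lower}. Averaging over the random choices of a given algorithm then yields one fixed instance. Write
\[
A=\min\big\{\ell'\gamma C,\ \sqrt{\ell'RTV},\ \ell'V/\lambda\big\}.
\]

\emph{Case 1: $A\le16\max\{\beta R,V\}$.} It is enough to force regret $\max\{\beta R,V\}/8$. Let $\X=[-1,1]$, $r(x)=Rx^2/16$, and $\|x\|=R|x|/(4\gamma)$, so that Assumption 1 holds. Let $\xi$ be a uniform random sign. We use the minimizer of $f_T$ as a constant comparator.

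If $V\le\beta R$, let $f_t(x)=\lambda r(x)+\xi\beta Rx/4$ for all $t$. Since $x_1$ is independent of $\xi$, comparison with the point $-\xi$ shows that the first round has expected regret at least $\beta R/4-\lambda R/16\ge\beta R/8$.

If $V>\beta R$, let $f_1=\lambda r$, and let $f_t(x)=\lambda r(x)+\xi Vx$ for $t\ge2$. Since $x_2$ is independent of $\xi$, the first two rounds together have expected regret at least $V-\lambda R/8\ge V/8$.

In both instances, \eqref{budget} holds and the remaining rounds have nonnegative regret.

\emph{Case 2: $A>16\max\{\beta R,V\}$.} Here $V>0$ and $A\ge\ell'R$, and we must force regret $A/256$. As in \cite{besbes}, we divide time into phases with independent costs. Set
\[
n=\Big\lfloor\frac{A}{16V}\Big\rfloor,\qquad K=\Big\lceil\frac{A}{8\ell'R}\Big\rceil,\qquad N=2qn,\qquad \epsilon=\frac{LR}{2\Lambda N}=\frac{\ell'R}{4n}.
\]
Then $n\ge A/(32V)$ and $K\le A/(\ell'R)$. The definition of $A$ gives
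\begin{align}\label{params}
Kn\le\frac{A^2}{16\ell'RV}\le T,\qquad \lambda R\le\frac{\ell'RV}{A}\le\frac{\ell'R}{16n}=\frac\epsilon4.
\end{align}
In particular $N\le2qT$, so Lemma~\ref{lem_hard} applies with either value of $\Lambda$ and gives the stated dimension. Take
\[
r=\frac{R}{2\Lambda N}\,r_0,\qquad \|\cdot\|=\frac{R}{2\gamma}\|\cdot\|_1 .
\]
For $w,x,y\in\X$, the coordinates of $x-y$ sum to zero, so (ii) gives $|\langle\nabla r(w),x-y\rangle|\le\frac R4\|x-y\|_1$. Consequently,
\[
|r(x)-r(y)|\le R/2,\qquad |D_r(x,z)-D_r(y,z)|\le\tfrac R2\|x-y\|_1=\gamma\|x-y\|\le R.
\]
Taking $z=y$ shows that $D_r\le R$, so Assumption 1 holds.

Divide the first $Kn$ rounds into $K$ phases of length $n$. In each phase, draw an independent copy of $g$, use the cost $f_t=\lambda r+\epsilon g$, and let $u_t$ be a fixed minimizer of this cost. After round $Kn$, keep the last cost and comparator. Assumption 2 holds because $f_t-\lambda r=\epsilon g$ and $\beta r-f_t=\epsilon(r_0-g)$. The conditions \eqref{budget} hold because
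\[
\max_\X f_1-\min_\X f_1\le\frac{\lambda R}2+\epsilon\le\beta R,\qquad
V_T\le(K-1)\epsilon\le\frac{A}{32n}\le V,\qquad
C_T\le\frac{KR}{\gamma}\le\frac{A}{\ell'\gamma}\le C.
\]

Fix a phase and condition on the earlier ones. The decisions and queries in this phase form at most $(q+1)n\le N$ points. Each is determined by the values and gradients of the current $g$ at the preceding points. By (iii), $\mathbb E[g(x_t)]\ge1/4$ in every round of the phase. Comparing $u_t$ with a zero of $g$ and using \eqref{params}, we get
\[
\mathbb E\big[f_t(x_t)-f_t(u_t)\big]\ge\frac\epsilon4-\frac{\lambda R}2\ge\frac\epsilon8.
\]
The rounds after $Kn$ have nonnegative regret. Hence $\mathbb E[\Reg]\ge Kn\epsilon/8=K\ell'R/32\ge A/256$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_unbounded}}\label{app_unbounded}

By \eqref{split}, it suffices to bound $\sum_te_t$. A \emph{block of level $j$} is a nonempty set of the form $\{k2^j+1,\dots,(k+1)2^j\}\cap\{1,\dots,T\}$. Copy $j$ of \eqref{restart} starts each such block at $x_1$ and is not restarted inside it. The choice of $x_{t+1}$ and Lemma~\ref{lem_step} with $q=1$ give, for all $j$ and $u\in\X$,
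\begin{align}\label{copy}
f_t(x_{t+1})-f_t(u)\le L\big(D_r(u,z_t^j)-D_r(u,\mathcal M_t(z_t^j))\big).
\end{align}

\emph{First entry.} Let $\rho_1=1$, and let $\rho_t=\rho(u_{t-1},u_t)$ for $t\ge2$. For $s\le t$, put $\pi_{s,t}=\prod_{k=s+1}^t(1-\rho_k)\in[0,1]$. Since $\rho_s\pi_{s,t}=\pi_{s,t}-\pi_{s-1,t}$ for $s\ge2$, we have $\sum_{s=1}^t\rho_s\pi_{s,t}=1$. Therefore
\begin{align}\label{abel}
\sum_{t=1}^Te_t=\sum_{s=1}^T\rho_s\sum_{t=s}^T\pi_{s,t}e_t.
\end{align}
Consider a block $I\subseteq\{s,\dots,T\}$ of level $j$, and write $\Phi_t=D_r(u_t,z_t^j)+R_0$. If $t$ and $t+1$ lie in $I$, then \eqref{rho} gives $D_r(u_t,z^j_{t+1})+R_0\ge(1-\rho_{t+1})\Phi_{t+1}$. Together with \eqref{copy}, this yields
\[
\pi_{s,t}e_t\le L\big(\pi_{s,t}\Phi_t-\pi_{s,t+1}\Phi_{t+1}\big).
\]
In the last round of $I$, we use $e_t\le L\Phi_t$ instead. In its first round, $\Phi_t\le2R_0$. Telescoping gives $\sum_{t\in I}\pi_{s,t}e_t\le2LR_0$.

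The binary expansion of $2^J-s+1$ splits $\{s,\dots,2^J\}$ into at most $J$ aligned dyadic intervals, in increasing order of length. So $\{s,\dots,T\}$ is a disjoint union of at most $J$ blocks. Each inner sum in \eqref{abel} is thus at most $2JLR_0$. Since $\sum_s\rho_s=1+P_T$, the first entry follows.

\emph{Second entry.} We use the batching argument of \cite{besbes}. Let $I$ be a block with first round $s$, and let $V_I$ be the functional variation within it. Among the comparators $u_t$, $t\in I$, let $u$ have the smallest value of $f_s$. Then $f_t(u)-f_t(u_t)$ is at most $0$ for $t=s$, and at most $2V_I$ for the other $t\in I$. Summing \eqref{copy} with this $u$ gives $\sum_{t\in I}e_t\le LR_0+2(|I|-1)V_I$. Adding over the blocks of level $j$, with $n=2^j$, we obtain
\[
\sum_{t=1}^Te_t\le\lceil T/n\rceil LR_0+2(n-1)V_T.
\]
If $V_T=0$, take $j=J$. Otherwise, let $\nu=\sqrt{LR_0T/V_T}$ and take the largest $j\le J$ with $2^j\le\max\{1,\nu\}$. Then $n-1\le\nu$. Moreover, either $n\ge T$ or $2n>\nu$, so $\lceil T/n\rceil\le1+2T/\nu$. The sum is therefore at most $LR_0+4\sqrt{LR_0TV_T}$.

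\emph{Third entry.} Copy $J$ runs online mirror descent through all $T$ rounds, and $f_t(x_{t+1})\le f_t(\mathcal M_t(z_t^J))$. Apply Lemma~\ref{lem_potential} to this run with $a=L$, $\mu=\lambda$, and $\kappa=0$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor_design}}\label{app_design}

Take $R_0=d\ln T\ge d/2$. We have $D_r(\bar u_t,x_1)=-\sum_i\ln(d\bar u_{t,i})\le R_0$, so $\bar u_t\in\U$. Each $f_t$ is nonincreasing in every coordinate, and $f_t(cx)=f_t(x)-m\ln c$ for $c>0$. Hence
\[
f_t(\bar u_t)\le f_t(u_t)+m\ln\tfrac{T}{T-1}\le f_t(u_t)+\tfrac{2m}{T},\qquad f_1(x_1)-\inf_\X f_1\le m\ln d.
\]

It remains to bound $\rho$. Fix $u,u',z\in\X$ and let $\zeta=\|\ln u'-\ln u\|_\infty$. For $\tau\in[0,1]$, put
\[
y_i(\tau)=\frac{u_i^{1-\tau}(u_i')^\tau}{z_i},\qquad \Phi(\tau)=R_0+\sum_i\big(y_i(\tau)-1-\ln y_i(\tau)\big).
\]
Then $\Phi(0)=D_r(u,z)+R_0$ and $\Phi(1)=D_r(u',z)+R_0$. Every $y>0$ satisfies $|y-1|\le2(y-1-\ln y)+1$. This is clear for $y\le2$, and for $y\ge2$ it reduces to $2\ln y\le y$. As $d\le2R_0$, it follows that $\Phi'\le\zeta\sum_i|y_i-1|\le2\zeta\Phi$. Thus $\rho(u,u')\le1-e^{-2\zeta}\le2\zeta$, and the sequence $\bar u_t$ has $P_T\le2\bar C_T$. Theorem~\ref{thm_unbounded} applied to this sequence, together with \eqref{FT}, gives the result. \hfill$\square$

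\end{document}
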